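# Rates of Convergence and a Limit Distribution for Shape-Restricted Bernstein Sieve Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chak, Madras and Smith proved that least squares over monotone, concave, bivariate Bernstein polynomials with bounded third derivatives is uniformly consistent for a function and its first two derivatives. We find the rates, both for their estimator and for the estimator that also fits factor demands. We assume sub-exponential errors, a design density bounded above and below (and Lipschitz when demands are used), true third derivatives strictly inside the imposed bound, and a degree at least equal to the sample size $n$. On compact sets where the true function satisfies the shape restrictions strictly, the single-equation estimator and its first two derivatives attain the minimax pointwise and uniform rates. With demands, the first two derivatives attain the faster minimax rates of that model. Suppose further that the restrictions are strict everywhere, the error covariance is continuous and the degree grows faster than $n$. The estimator with demands is then asymptotically normal at interior points at rate $\sqrt{n/\log n}$. For spherical Gaussian demand errors, its uniform error on interior squares attains the minimax rate $\log n/\sqrt n$ with the exact constant.

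**Keywords and Phrases:** Bernstein polynomials, shape restrictions, factor demands, minimax rates, asymptotic normality.

**JEL Classification:** C13, C14, C51.

## 1 Introduction

Economic theory says that a cost function is monotone and concave, but does not supply its form. The quantities of interest, such as demands and elasticities of substitution, are built from its derivatives. Since Gallant (1981), a standard response has been to fit a parametric model that grows with the sample.

Chak, Madras and Smith (2001), henceforth CMS, use shape-restricted Bernstein polynomials for this purpose. Their main result (Theorems 2–5 and the accompanying remarks) is that, under a bound on third derivatives, the fitted function and its first two derivatives are uniformly consistent. They give no rate and leave two questions open. The first, in their footnote 8, is whether the theory extends to the system of cost and demand equations. The second is the limiting distribution, which appeared to be normal in their simulations of that system.

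Three lines of work bear on these questions. The first treats estimators that are linear in the data. For these, the optimal uniform rates of Stone (1982) and pointwise normality are well understood [Belloni et al. (2015), Chen and Christensen (2015)]. Hall and Yatchew (2007, 2010) showed that data on derivatives improve the rates of kernel and series estimators. Dai and Chien (2017) found the mean square rate $\log n/n$ for a bivariate function in a tensor product space when its gradient is observed. The CMS estimator is not linear, and these arguments do not apply to it.

The second line gives $L_2$ rates for constrained least squares [van de Geer (2000), Kur et al. (2024)]. Such rates yield uniform ones by interpolation, but with a polynomial loss. For the second derivatives in the CMS model, this route gives $n^{-3/32}$, whereas the optimal rate is $(\log n/n)^{1/8}$.

The third line, which is closest to this paper, obtains local rates by perturbing a constrained estimator. Groeneboom, Jongbloed and Wellner (2001) and Dümbgen, Freitag and Jongbloed (2004) treat univariate convexity. Schmidt-Hieber and Zamolodtchikov (2024) treat univariate Lipschitz regression, and Peng (2026) extends this to several dimensions. These results do not cover a bound on third derivatives, the estimation of second derivatives, or data on gradients.

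We establish the following uniform rates for the CMS estimator. They hold under the assumptions of Section 2, for degree at least $n$, on compact sets where the true function satisfies the shape restrictions strictly.

| | Function | First derivatives | Second derivatives |
|---|---|---|---|
| Cost equation only | $(\log n/n)^{3/8}$ | $(\log n/n)^{1/4}$ | $(\log n/n)^{1/8}$ |
| Cost and demands | $\log n/\sqrt n$ | $(\log n/n)^{1/3}$ | $(\log n/n)^{1/6}$ |

The entry $\log n/\sqrt n$ requires strictness on the whole square and a continuous error covariance. All six rates are minimax. Under the same conditions, and with degree growing faster than $n$, the system estimator is asymptotically normal. Its limiting variance depends neither on the derivative bound nor on the weight given to demands.

The proofs treat the estimator as the solution of a variational inequality, and control its error and its Lagrange multiplier together, one scale at a time. The use of local perturbations, and of slack between the true and imposed bounds, follows the third line of work above. The cutoff inequality is of Caccioppoli type [Giaquinta (1983)]. The iteration down to a random smallest scale is borrowed from homogenization theory [Avellaneda and Lin (1987), Armstrong and Smart (2016)].

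Section 2 sets out the model. Section 3 states the rates and the limit distribution, Section 4 gives matching lower bounds, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 The Model and The Estimator

Let $Q=[0,1]^2$. The observations are i.i.d. and satisfy
$$Y_i=h(X_i)+\epsilon_i,\qquad Z_i=\nabla h(X_i)+\eta_i,\qquad X_i\in Q .$$
Here $h$ is a normalized unit cost function. By Shephard's lemma, $Z_i$ is a vector of factor demands. It need not be observed in the single-equation model.

Let $\mathcal W$ be the space of functions on $Q$ with Lipschitz second derivatives, and write $|\partial^kf|=\max_{|\alpha|=k}|\partial^\alpha f|$. Let $\Psi$ consist of the concave, non-decreasing $f\in\mathcal W$ with $0\le f\le\bar d$, and put
$$\Psi^{[A]}=\{f\in\Psi:\ \|\partial^3f\|_\infty\le A\}.$$
The sieve $S_n$ consists of the members of $\Psi^{[A]}$ of the form
$$\sum_{v_1=0}^{n_1}\sum_{v_2=0}^{n_2}c_{v_1,v_2}P_{v_1,n_1}(x_1)P_{v_2,n_2}(x_2),\qquad P_{v,N}(t)=\binom Nv t^v(1-t)^{N-v}.$$
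We call $m=\min(n_1,n_2)$ the degree, and assume throughout that $m\to\infty$ with $n$. For a fixed weight $w\ge0$, define
$$L_n(f)=\frac1n\sum_{i=1}^n\Big\{(Y_i-f(X_i))^2+w\,|Z_i-\nabla f(X_i)|^2\Big\}.$$
The estimator $\hat h_n$ is any member of $S_n$ whose criterion is within $1/m$ of the minimum over $S_n$. The strictly concave members are dense in $S_n$, so the CMS estimator is covered by $w=0$. The case $w>0$ is the system estimator. Set
$$s=3\ \text{ if }w=0,\qquad s=2\ \text{ if }w>0 .$$

**Assumption 1:** $h\in\Psi^{[D]}$, where $D<A<\infty$.

**Assumption 2:** $X$ has a density $p$ on $Q$ that is bounded above and away from zero, and is Lipschitz if $w>0$. Each error $e$ entering $L_n$ satisfies $E[e|X]=0$ and $E[\exp(|e|/c_0)|X]\le2$ for some constant $c_0$.

Assumption 1 is implied by the hypothesis of Theorem 5 of CMS. The errors may be heteroskedastic and correlated across equations.

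Call $x\in Q$ *regular* if $0<h(x)<\bar d$, both first derivatives of $h$ are positive at $x$, and its Hessian at $x$ is negative definite. The set $\Omega_h$ of regular points is open in $Q$.

**Remark:** If $h$ is strictly concave, as in CMS, then $\Omega_h$ is also dense. Monotonicity and strict concavity give the first two conditions at every interior point. The map $\nabla h$ is continuous and injective, so it takes open sets to open sets. By Sard's theorem its Jacobian cannot vanish on an open set.

The limit theory uses one more condition.

**Assumption 3:** $w>0$, $\Omega_h=Q$, and $\Sigma(x)=E[\eta\eta'|X=x]$ is continuous.

For example, $\Omega_h=Q$ for the Cobb-Douglas function $(1+x_1)^{a_1}(1+x_2)^{a_2}$ when $a_j>0$, $a_1+a_2<1$ and $\bar d\ge2$.

## 3 Rates of Convergence and the Limit Distribution

The first theorem covers both models.

**Theorem 1:** *Let Assumptions 1 and 2 hold, and put*
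$$r_n=\Big(\frac{\log n}{n}+\frac1m\Big)^{1/(2s+2)} .$$

*(a) With probability 1, $\hat h_n$ and its first and second derivatives converge to those of $h$ uniformly on $Q$.*

*(b) For each compact $K\subset\Omega_h$ there is a constant $C$ such that, with probability 1, for all large $n$,*
$$\sup_K|\partial^k(\hat h_n-h)|\le Cr_n^{3-k},\qquad 3-s\le k\le2 .$$

*(c) If $m\ge n$ and $x\in\Omega_h$, then for the same $k$,*
$$|\partial^k(\hat h_n-h)(x)|=O_P\big(n^{-(3-k)/(2s+2)}\big).$$

Part (a) answers the first question of CMS for the criterion $L_n$. In part (b), the set $K$ may meet the boundary of $Q$, and the shape restrictions may bind outside $K$. No upper limit is placed on the degree.

**Remark:** At a regular point the three demands $\partial h/\partial x_1$, $\partial h/\partial x_2$ and $h-x\cdot\nabla h$ are positive. The Allen-Uzawa elasticities are therefore smooth functions of $h$ and its first two derivatives there. Their estimators inherit the rates for $k=2$.

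When $w>0$, the level of the function is estimated at a nearly parametric rate. Define
$$\sigma^2(x)=\tfrac12\operatorname{tr}\Sigma(x),\qquad V(x)=\frac{\sigma^2(x)}{12\pi p(x)} .$$

**Theorem 2:** *Let Assumptions 1–3 hold and $m/n\to\infty$. For each $x\in(0,1)^2$,*
$$\hat h_n(x)-h(x)=\frac1{2\pi p(x)\,n}\sum_{i:\,|x-X_i|>n^{-1/6}}\frac{\eta_i\cdot(x-X_i)}{|x-X_i|^2}+o_P\Big(\sqrt{\frac{\log n}n}\Big),$$
*and*
$$\sqrt{\frac n{\log n}}\,\big(\hat h_n(x)-h(x)\big)\ \xrightarrow{\ d\ }\ N(0,V(x)).$$
*The convergence holds jointly at finitely many distinct interior points, with independent limits.*

The limit is centered, so confidence intervals need no bias correction. The errors in the cost equation do not enter it.

**Theorem 3:** *Let Assumptions 1–3 hold and $m\ge n$. With probability 1,*
$$\sup_Q|\hat h_n-h|=O(\log n/\sqrt n).$$
*For compact $K\subset(0,1)^2$, let $\beta_K=\max_{x\in K}\sigma(x)/\sqrt{18\pi p(x)}$. For every $\delta>0$,*
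$$\Pr\Big[\sup_K|\hat h_n-h|\le(\beta_K+\delta)\frac{\log n}{\sqrt n}\Big]\longrightarrow1 .$$

**Remark:** The constants in the proofs depend on $h$ only through $D$ and the margins by which it is regular. If $\Omega_{h_0}=Q$ and $h_0\in\Psi^{[D]}$, the bounds in probability in Theorems 1 and 3 therefore hold uniformly over
$$\mathcal H=\{h\in\mathcal W:\ \max_{k\le3}\|\partial^k(h-h_0)\|_\infty\le\delta_0\}$$
for small $\delta_0>0$, the law of $(X,\epsilon,\eta)$ being fixed.

## 4 Lower Bounds

No estimator does better on $\mathcal H$. Part (a) below is the classical argument of Stone (1982), and is included for completeness.

**Theorem 4:** *Let $X$ satisfy Assumption 2. Let $X$, $\epsilon\sim N(0,\sigma_0^2)$ and $\eta\sim N(0,\sigma^2I)$ be independent, with $\sigma_0,\sigma>0$. Let $K\subset(0,1)^2$ be a closed square and $x\in K$. Infima are over all estimators $T$ based on the $(X_i,Y_i)$ if $s=3$, and on the $(X_i,Y_i,Z_i)$ if $s=2$.*

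*(a) For $3-s\le|\alpha|=k\le2$ there is $c>0$ with*
$$\liminf_n\inf_T\sup_{h\in\mathcal H}\Pr\Big[\sup_K|T-\partial^\alpha h|\ge c\,(\log n/n)^{(3-k)/(2s+2)}\Big]>0 .$$
*The same holds for the error at $x$, with $1/n$ in place of $\log n/n$.*

*(b) If $s=2$, then*
$$\liminf_n\frac n{\log n}\inf_T\sup_{h\in\mathcal H}E(T-h(x))^2\ge V(x).$$

*(c) If $s=2$ and $\beta<\beta_K$, then*
$$\inf_T\sup_{h\in\mathcal H}\Pr\Big[\sup_K|T-h|>\beta\,\frac{\log n}{\sqrt n}\Big]\longrightarrow1 .$$

In this Gaussian model, the variance in Theorem 2 thus equals the information bound, and the constant in Theorem 3 is the exact minimax constant. Both hold for every $A>D$ and every $w>0$.

## 5 Conclusion

With a regular design and a large degree, the Bernstein sieve estimator is rate optimal wherever the true function satisfies the shape restrictions strictly. At such points those restrictions eventually cease to bind, and the third-derivative bound selects the right amount of smoothing by itself. When all points are regular and demands are fitted, the estimator is asymptotically normal.

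Several questions remain. At points that are not regular, our theorems assert only consistency. Unlike CMS, we need a design density, and we do not treat $A=\infty$. Our conditions on the degree are sufficient, and we do not claim that they are necessary. We have not considered an estimated weighting matrix. The limit laws of the derivatives, and of the single-equation estimator, are still open.

## Appendix

Put $Jf=f$ and $\xi=\epsilon$ if $w=0$. Put $Jf=(f,\sqrt w\nabla f)$ and $\xi=(\epsilon,\sqrt w\eta)$ if $w>0$. With $P_n$ the empirical measure, $L_n(f)=P_n|\xi-J(f-h)|^2$. Define
$$a(f,g)=\int_Q Jf\cdot Jg\;p,\qquad Q_r(x)=Q\cap\big(x+[-r,r]^2\big).$$
For $r\le1$, the set $Q_r(x)$ is a rectangle with sides between $r$ and $2r$, and $Q_1(x)=Q$. A *dyadic* number is a power $2^{-i}$ with $i\ge0$. Norms refer to Lebesgue measure. The constants $C$ and $c$ do not depend on $n$, on the location, or on any radius.

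**Lemma 1:** *Let $j\in\{0,1\}$, $0<\rho\le r\le1$ and $v\in\mathcal W$. Suppose $\|\partial^3v\|_\infty\le C_1$ and $\int_{Q_r(x)}|\partial^jv|^2\le C_1\rho^{8-2j}$. Then $|\partial^kv|\le C\rho^{3-k}$ on $Q_r(x)$ for $j\le k\le2$, where $C$ depends only on $C_1$.*

**Proof:** Each point of $Q_r(x)$ lies in a square of side $\rho$ inside $Q_r(x)$. On that square, a derivative of $v$ of order $j$ is within $C\rho^{3-j}$ of its Taylor polynomial of degree $2-j$. The polynomial therefore has root mean square at most $C\rho^{3-j}$. Rescale the square, use the equivalence of norms on polynomials, and add back the Taylor remainders. □

We use the lemma with $j=3-s$, so that $8-2j=2s+2$. It also shows that the convex set $\Psi^{[A]}$ is bounded in $C^2(Q)$, and hence compact there by the Arzelà-Ascoli theorem. Let $f^*$ minimize $L_n$ over $\Psi^{[A]}$, and put
$$u=f^*-h,\qquad \mathcal V=\Psi^{[A]}-h .$$
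We study $f^*$ first and return to $\hat h_n$ in Lemma 6. Define
$$\nu(v,\psi)=(P_n-P)\big[(\xi-Jv)\cdot J\psi\big],$$
$$\ell(\psi)=P_n\big[(\xi-Ju)\cdot J\psi\big]=\nu(u,\psi)-a(u,\psi).\tag{A.1}$$

**Lemma 2:** *There is a positive linear functional $\mu$ on $L_\infty(Q)$ with the following property. Let $\psi\in\mathcal W$ and $\omega\in L_\infty(Q)$. If, for all small $t>0$, we have $f^*+t\psi\in\Psi$ and $|\partial^3(f^*+t\psi)|\le A+t\omega$ almost everywhere, then $\ell(\psi)\le\mu(\omega)$.*

**Proof:** We minimize the convex functional $L_n/2$ over the convex set $\Psi$, subject to the convex constraint $|\partial^3f|-A\le0$ in $L_\infty(Q)$. At $f=h$ the constraint function is interior to the negative cone, because $D<A$. The Lagrange multiplier theorem [Luenberger (1969), Section 8.3, Theorem 1] then gives a positive functional $\mu$ such that
$$\tfrac12L_n(f)+\mu(|\partial^3f|-A)\ge\tfrac12L_n(f^*)\qquad\text{for all }f\in\Psi .$$
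Take $f=f^*+t\psi$ and note that $\frac12L_n(f)-\frac12L_n(f^*)=-t\ell(\psi)+O(t^2)$. □

We write $\mu(E)$ for $\mu(1_E)$. Only linearity and positivity of $\mu$ will be used.

**Lemma 3:** *Let $T\ge0$ be a non-random function on $Q$ with $\|T\|_2\le S\le B$ and $\|T\|_\infty\le B$, and let $0<\delta\le1$. Let $\mathcal F$ be a class of functions of $(X,\xi)$ such that:*

- *for each $t\in(0,1]$, it is covered by $\exp(C_1t^{-2/s})$ brackets of width at most $t(1+|\xi|)T(X)$;*
- *each $F\in\mathcal F$ satisfies $|F|\le(1+|\xi|)T_F(X)$, with $0\le T_F\le T$ and $\|T_F\|_2\le\delta S$.*

*Then, with probability at least $1-2e^{-y}$,*
$$\sup_{\mathcal F}|(P_n-P)F|\le C\Big[\frac{S(\delta^{1-1/s}+\delta\sqrt y)}{\sqrt n}+\frac{B(\delta^{-2/s}+y)}n\Big].$$

**Proof:** We use Theorem 6.8 of Massart (2007), which gives the following. Suppose $E|F|^k\le k!\,\varsigma^2b^{k-2}/2$ for all $k\ge2$ and all $F$ in a countable class. Suppose that for each $z>0$ the class is covered by $e^{H(z)}$ brackets whose widths satisfy the same moment bounds with $z$ in place of $\varsigma$. Then, with probability at least $1-e^{-y}$,
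$$n\sup(P_n-P)F\le C\Big[\sqrt n\int_0^\varsigma\sqrt{H(z)}\,dz+(b+\varsigma)H(\varsigma)+\varsigma\sqrt{ny}+by\Big].$$
By Assumption 2 we may take $\varsigma=C\delta S$, $b=CB$ and $H(z)\le C(S/z)^{2/s}$ for $z\le\varsigma$. Apply this to $\mathcal F$ and $-\mathcal F$. The classes used below are separable, so countability is no restriction. □

Let $\mathcal T(x,r)$ be the set of $\psi\in\mathcal W$ that vanish outside $Q_r(x)$ and satisfy $\|\partial^k\psi\|_\infty\le r^{3-k}$ for $0\le k\le3$. Fix $\kappa\in(0,1]$. For dyadic $R$, let $G(x,R)$ be the event that, for all dyadic $r\in[R,1]$, all $v\in\mathcal V$ and all $\psi\in\mathcal T(x,r)$,
$$|\nu(v,\psi)|\le\kappa R^{2s}r^2\qquad\text{if }\|J\psi\|_2\le R^sr,\tag{A.2}$$
$$|\nu(v,\psi)|\le\kappa R^{5/2}r^{7/2}\qquad\text{if }w>0.\tag{A.3}$$

**Lemma 4:** *$\Pr[G(x,R)^c]\le C\exp(-c\,nR^{2s+2})$, where $C$ and $c$ depend on $\kappa$.*

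**Proof:** On a rectangle with sides in $[1,2]$, the functions whose derivatives up to order $s$ are bounded by a constant have sup-norm entropy at most $Ct^{-2/s}$ at level $t$ [Kolmogorov and Tikhomirov (1961)]. This applies to $Jv$ on $Q$ and, after rescaling, to $r^{-s}J\psi$ on $Q_r(x)$. Lemma 3 therefore applies to the functions $(\xi-Jv)\cdot J\psi$, with
$$T=Cr^s1_{Q_r(x)},\qquad T_F=C|J\psi|,\qquad S\asymp r^{s+1},\qquad B\asymp r^s .$$

Put $N=nR^{2s+2}$ and let $\kappa'$ be small. We may assume that $N$ is large, since otherwise the claim is trivial. For (A.2), take $\delta=(R/r)^s$ and $y=\kappa'^2N(r/R)^2$. The bound is at most $CR^{2s}r^2(N^{-1/2}+\kappa')$. For (A.3), take $\delta=1$ and $y=\kappa'^2Nr/R\ge1$. The bound is at most $C\kappa'R^{5/2}r^{7/2}$. Sum the failure probabilities over dyadic $r\ge R$. □

We next introduce some potentials. For $f$ on $Q$, let $\tilde f$ be its extension to $\mathbb R^2$ by successive reflections in the sides of $Q$. For a compactly supported $\gamma$ on $\mathbb R^2$, put $\gamma^\sharp(z)=\sum_g\gamma(gz)$ for $z\in Q$, the sum being over the group generated by these reflections. Then
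$$\int_Qf\gamma^\sharp=\int\tilde f\gamma,\qquad a(f,\gamma^\sharp)=\int\tilde p\,\big(\tilde f\gamma+w\nabla\tilde f\cdot\nabla\gamma\big).\tag{A.4}$$
If $\gamma$ is supported in a disc of radius at most 1 centered in $Q$, then $\gamma^\sharp$ is supported in the same disc, and the sum has at most nine terms.

Let $\varphi$ be a smooth radial probability density supported in the unit disc. Put $\varphi_\rho=\rho^{-2}\varphi(\cdot/\rho)$ and $f_\rho=\varphi_\rho*\tilde f$. Let $\Phi=-(2\pi)^{-1}\log|\cdot|$ and $\Gamma=\Phi*(\varphi_1-\varphi_2)$. By Newton's theorem, $\Phi*\varphi_\rho=\Phi$ outside the disc of radius $\rho$. Hence $\Gamma$ is smooth and supported in the disc of radius 2. Since $-\Delta\Gamma=\varphi_1-\varphi_2$,
$$f_\rho(y)-f_{2\rho}(y)=\int\nabla\tilde f\cdot\nabla\big[\Gamma((\cdot-y)/\rho)\big].\tag{A.5}$$
For dyadic $\rho\le1/4$, sum over dyadic $\tau$ to define
$$\Gamma_{x,\rho}=\sum_{\rho\le\tau\le1/4}\Gamma\big((\cdot-x)/\tau\big)=\big[\Phi*(\varphi_\rho-\varphi_{1/2})\big](\cdot-x).$$
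This function is supported in the disc of radius $1/2$ about $x$, and
$$|\Gamma_{x,\rho}(z)|\le C\log\frac4{\rho+|z-x|},\qquad|\partial^k\Gamma_{x,\rho}(z)|\le\frac C{(\rho+|z-x|)^k}\quad(1\le k\le3)\tag{A.6}$$
on that disc.

The next lemma is the core of the argument, and it is deterministic. Define
$$\mathcal E(x,r)=\int_{Q_r(x)}|\partial^{3-s}u|^2+\mu(Q_r(x)).$$

**Lemma 5:** *(i) If $G(x,R)$ occurs for some $x\in Q$, then $\|Ju\|_2^2+\mu(Q)\le C\kappa R^{2s}$, and $\|\partial^ku\|_\infty\le CR^{1/2}$ for $k\le2$. Here $C$ does not depend on $\kappa$.*

*(ii) Let $K\subset\Omega_h$ be compact. There are $\kappa>0$ and a dyadic $R_0$ such that, if $x\in K$, $R\le R_0$ and $G(x,R)$ occurs, then*
$$\mathcal E(x,r)\le R^{2s}r^2\qquad\text{for all dyadic }r\in[R,1].$$
*In particular, $|\partial^ku|\le CR^{3-k}$ on $Q_R(x)$ for $3-s\le k\le2$.*

**Proof:** (i) Apply Lemma 2 with $\psi=-u$ and $\omega=-(A-D)$. By (A.1),
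$$a(u,u)+(A-D)\mu(Q)\le\nu(u,u).$$
For a suitable constant $C$, we may apply (A.2) with $r=1$ to $u/\max(C,\|Ju\|_2R^{-s})$. This gives
$$|\nu(u,u)|\le\kappa\max(CR^{2s},R^s\|Ju\|_2),$$
and the first claim follows. The second follows from Lemma 1 with $\rho=R^{1/2}$. When $w>0$, we also use $\|u\|_\infty\le\|u\|_2+C\|\partial^1u\|_\infty$.

(ii) Choose a dyadic $r_0$ such that the compact set $K'=\bigcup_{x\in K}Q_{r_0}(x)$ lies in $\Omega_h$. By (i), if $R_0$ is small, $f^*$ satisfies the shape restrictions strictly on $K'$. These restrictions are pointwise conditions on a function and its first two derivatives. So if $\psi\in\mathcal W$ vanishes outside $K'$, then $f^*+t\psi\in\Psi$ for small $|t|$. Lemma 2 gives, for all such $\psi$,
$$|\ell(\psi)|\le\mu(|\partial^3\psi|).\tag{A.7}$$

Let $\theta>0$ be small. Take a dyadic $r_1\le\min(\theta,r_0/4)$ and put $\kappa=\theta^4r_1^2$. For the rest of this proof, $C$ does not depend on $\theta$, $r_1$ or $\kappa$. We drop $x$ from the notation and prove, by downward induction on dyadic $r\ge R$, that
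$$\mathcal E(r)\le\theta^2R^{2s}r^2.\tag{A.8}$$
For $r\ge r_1$ this follows from (i) once $C\theta^2\le1$. Now let $R\le r<r_1$, and assume (A.8) at all larger dyadic radii.

*Step 1: a cutoff inequality.* Let $\bar u=0$ if $w=0$, and let $\bar u$ be the mean of $u$ over $Q_{2r}$ if $w>0$. We have $\mathcal E(2r)\le4(\theta^{1/4}r)^{2s+2}$. Lemma 1 therefore gives
$$|\partial^k(u-\bar u)|\le C\theta^{1/4}r^{3-k}\quad\text{on }Q_{2r},\qquad k=0,1,2 .$$
When $w>0$, the case $k=0$ follows from the case $k=1$.

Take a smooth $\chi$ with $0\le\chi\le1$ and $|\partial^k\chi|\le Cr^{-k}$, equal to 1 on $Q_r$ and vanishing outside $Q_{2r}$. Put $\psi=\chi(u-\bar u)$. For $|\alpha|=3$, Leibniz's rule gives
$$\big|\partial^\alpha(f^*-t\psi)-(1-t\chi)\partial^\alpha f^*-t\chi\,\partial^\alpha h\big|\le Ct\theta^{1/4}1_{Q_{2r}} .$$
Apply Lemma 2 to $-\psi$ with $\omega=-(A-D)\chi+C\theta^{1/4}1_{Q_{2r}}$. By (A.1),
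$$a(u,\psi)+(A-D)\mu(Q_r)\le\nu(u,\psi)+C\theta^{1/4}\mu(Q_{2r}).$$

We have $\psi/C\in\mathcal T(x,2r)$. Also $\|J\psi\|_2\le C\mathcal E(2r)^{1/2}\le CR^sr$, by Poincaré's inequality when $w>0$. So (A.2) gives $|\nu(u,\psi)|\le C\kappa R^{2s}r^2$.

If $w=0$, then $a(u,\psi)\ge c\int_{Q_r}u^2$. If $w>0$, then
$$a(u,\psi)\ge c\int_{Q_r}|\nabla u|^2-C\big(\|u\|_2+r^{-1}\mathcal E(2r)^{1/2}\big)\|u-\bar u\|_{L_2(Q_{2r})},$$
and the bracket is at most $C\theta R^2$. In both cases,
$$\mathcal E(r)\le C\theta^{9/4}R^{2s}r^2+Cw\,\theta R^2\,\|u-\bar u\|_{L_2(Q_{2r})}.\tag{A.9}$$
For $w=0$ and small $\theta$, this proves (A.8).

*Step 2: the oscillation of $u$ when $w>0$.* Poincaré's inequality bounds the last norm in (A.9) only by $C\theta R^2r^2$, which is not enough. We gain a power of $\theta$ by using the first-order conditions at the larger scales.

Take a dyadic $t\in[\theta^{1/5}/2,\theta^{1/5}]$. Let $y\in Q_{2r}$, let $\rho\in[tr,r_1)$ be dyadic, and put $\bar\rho=\max(\rho,r)$. Differentiating (A.5) in $y$ shows that each component of $\rho\nabla(u_\rho-u_{2\rho})(y)$ equals $\int\nabla\tilde u\cdot\nabla\gamma$. Here $\gamma$ is supported in the disc of radius $2\rho$ about $y$, and $|\partial^k\gamma|\le C\rho^{-k}$. By (A.1) and (A.4),
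$$wp(y)\int\nabla\tilde u\cdot\nabla\gamma=-\ell(\gamma^\sharp)+\nu(u,\gamma^\sharp)-w\int(\tilde p-p(y))\nabla\tilde u\cdot\nabla\gamma-\int\tilde p\,\tilde u\gamma .$$

We have $\rho^3\gamma^\sharp/C\in\mathcal T(x,4\bar\rho)$, and the induction hypothesis applies at radius $4\bar\rho$. The four terms on the right are bounded as follows.

- The first is at most $C\rho^{-3}\theta^2R^4\bar\rho^2$, by (A.7).
- The second is at most $C\rho^{-3}\kappa R^{5/2}\bar\rho^{7/2}$, by (A.3).
- The third is at most $C\rho\,\theta R^2\bar\rho$, because $p$ is Lipschitz and $\|\nabla\gamma\|_2\le C$.
- The fourth is at most $C\|u\|_4\|\gamma\|_{4/3}\le C\sqrt\kappa R^2\rho^{3/2}$, by (i) and Sobolev's inequality.

Hence
$$|\nabla(u_\rho-u_{2\rho})(y)|\le CR^2\Big[\Big(\theta^2\frac{R^2}{\bar\rho^2}+\kappa\frac{R^{1/2}}{\bar\rho^{1/2}}\Big)\frac{\bar\rho^4}{\rho^4}+\theta\bar\rho+\sqrt{\kappa\rho}\Big].$$
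By (i), we also have $|\nabla u_{r_1}|\le C\|\nabla u\|_2/r_1\le C\theta^2R^2$. Summing over $\rho$ gives, on $Q_{2r}$,
$$|\nabla u_{tr}|\le CR^2\big[(\theta^2+\kappa)t^{-4}+\theta r_1/t+\sqrt\kappa+\theta^2\big]\le C\theta^{6/5}R^2 .$$
Moreover,
$$\|u-u_{tr}\|_{L_2(Q_{2r})}\le Ctr\,\mathcal E(4r)^{1/2}\le C\theta^{6/5}R^2r^2 .$$
Since $\bar u$ is the best constant approximation, $\|u-\bar u\|_{L_2(Q_{2r})}\le C\theta^{6/5}R^2r^2$.

Now (A.9) gives $\mathcal E(r)\le C\theta^{11/5}R^4r^2$. This proves (A.8) for small $\theta$. The last claim of the lemma is Lemma 1 with $\rho=r=R$. □

**Lemma 6:** *Let $v=\hat h_n-f^*$. With probability 1, the following hold for all large $n$.*

*(i) $\|Jv\|_2^2\le Cr_n^{2s+2}$, and $\|\partial^kv\|_\infty\le Cr_n^{3-k}$ for $3-s\le k\le2$.*

*(ii) If $m\ge n$, then $\|Jv\|_2^2\le C/m+o(1/n)$.*

*(iii) If $w>0$, then $\|v\|_\infty\le C\sqrt{\log n}\,\|Jv\|_2+C/n$.*

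**Proof:** Let $\mathcal Bf^*$ be the Bernstein polynomial of $f^*$ with indices $(n_1,n_2)$. For $|\alpha|\le3$, the usual differentiation formula reads
$$\partial^\alpha\mathcal Bf^*(x)=c_\alpha\,E\big[(\delta^\alpha f^*)(U_\alpha)\big],\qquad 1-C/m\le c_\alpha\le1 .$$
Here $\delta^\alpha$ is the forward difference quotient with steps $1/n_j$, and $U_\alpha$ has independent coordinates $\mathrm{Binomial}(n_j-\alpha_j,x_j)/n_j$. It follows that $\mathcal Bf^*$ is non-decreasing, takes values in $[0,\bar d]$, and has third derivatives bounded by $A$.

We may couple the variables so that $|U_\alpha-U_0|\le C/m$. For $|\alpha|\le2$ the function $\partial^\alpha f^*$ is Lipschitz, and so
$$\partial^\alpha\mathcal Bf^*(x)=E\,\partial^\alpha f^*(U_0)+O(1/m).$$
Thus the largest eigenvalue of the Hessian of $\mathcal Bf^*$ is at most $C/m$. Since $EU_0=x$ and $E|U_0-x|^2\le1/m$, we also get $\|J(\mathcal Bf^*-f^*)\|_\infty\le C/m$.

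Let $g_0=\bar d(1+3x_1-x_1^2+3x_2-x_2^2)/6$. For a large constant $C'$,
$$q=(1-C'/m)\mathcal Bf^*+(C'/m)g_0$$
belongs to $S_n$, and $\|J(q-f^*)\|_\infty\le C/m$. Because $f^*$ minimizes $L_n$ over a convex set containing $\hat h_n$,
$$P_n|Jv|^2\le L_n(\hat h_n)-L_n(f^*)\le L_n(q)-L_n(f^*)+1/m\le C(1+P_n|\xi|)/m .$$

Partition $Q$ into equal squares with area of order $\log n/n$, with a large constant. With probability 1, for all large $n$, each square contains at least half its expected number of design points and $P_n|\xi|\le C$. Comparing averages square by square gives
$$\|Jv\|_2^2\le C/m+C\,\mathrm{Lip}(Jv)^2\,\frac{\log n}n .$$
Since $\mathrm{Lip}(Jv)\le C$, part (i) follows from Lemma 1. Part (i) gives $\mathrm{Lip}(Jv)\le Cr_n$, and substituting this proves (ii).

For (iii), take a dyadic $\rho\asymp1/n$. By (A.5),
$$v_\rho(x)=v_{1/2}(x)+\int\nabla\tilde v\cdot\nabla\Gamma_{x,\rho}.$$
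Apply the Cauchy-Schwarz inequality and (A.6), and use $|v-v_\rho|\le C\rho$. □

**Proof of Theorem 1:** Let $R_n$ be a dyadic number of order $(\log n/n)^{1/(2s+2)}$, with a large constant. Cover $K$ by $O(R_n^{-2})$ sets $Q_{R_n}(x)$ with $x\in K$. By Lemma 4, all the corresponding events $G(x,R_n)$ occur outside an event of probability $O(n^{-2})$. The Borel-Cantelli lemma and Lemmas 5(ii) and 6(i) prove (b).

Part (a) follows in the same way from Lemmas 5(i) and 6(i), using a single point $x\in Q$.

For (c), apply Lemmas 4 and 5(ii) with $R$ a large multiple of $n^{-1/(2s+2)}$. Then use Lemma 6(ii) together with Lemma 1. □

In Lemma 7 and the proofs of Theorems 2 and 3, Assumption 3 holds, and $\kappa$ and $R_0$ are those of Lemma 5 for $K=Q$. Thus (A.7) is valid for every $\psi\in\mathcal W$.

Let $\rho\in[n^{-1/6},n^{-1/7}]$ be dyadic, and put $\Lambda=Q\cap\rho\mathbb Z^2$. Let $R(y)$ be the least dyadic $R\in[\rho,R_0]$ for which $G(y,R)$ occurs, with $R(y)=\infty$ if there is none. Put $\Theta(y)=(R(y)/\rho)^6$. When $\Theta(y)$ is finite, Lemma 5 gives, for dyadic $r\ge\rho$,
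$$\|u\|_2+\sup_{Q_\rho(y)}|\nabla u|\le C\rho^2\Theta(y),\qquad\mu(Q_r(y))\le\rho^4r^2\Theta(y).\tag{A.10}$$

**Lemma 7:** *For each $x\in Q$ there is a non-random function*
$$\psi_x=\frac{\Gamma_{x,\rho}^\sharp}{wp(x)}+H_x,\qquad\|JH_x\|_2\le C,\quad\|JH_x\|_\infty\le C/\rho,$$
*and there are non-random weights $\lambda_y\ge0$, $y\in\Lambda$, with $\sum\lambda_y\le C$, such that the following holds. Outside an event of probability $O(n^{-2})$, the numbers $\Theta(x)$ and $\Theta(y)$, $y\in\Lambda$, are finite and*
$$\big|u(x)-P_n[\xi\cdot J\psi_x]\big|\le C\rho^3\Big(\Theta(x)+\sum_{y\in\Lambda}\lambda_y\Theta(y)\Big)+Cn^{-7/12}.$$

**Proof:** The finiteness follows from Lemma 4 with $R=R_0$.

*Construction of $\psi_x$.* Put $F=\Gamma_{x,\rho}^\sharp/(wp(x))$. By (A.4), (A.5) and an integration by parts, every $f\in\mathcal W$ satisfies $a(f,F)=f_\rho(x)-\int_Qfg$, where
$$g=\Big[\varphi_{1/2}(\cdot-x)+\frac{\operatorname{div}\big((\tilde p-p(x))\nabla\Gamma_{x,\rho}\big)-\tilde p\,\Gamma_{x,\rho}/w}{p(x)}\Big]^\sharp .$$
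By (A.6) and the Lipschitz property of $p$, we have $|g(z)|\le C/|z-x|$. Hence $\|g\|_{3/2}\le C$.

The Lax-Milgram theorem gives $H$ in the Sobolev space $W^{1,2}(Q)$ with $\|JH\|_2\le C$ and $a(f,H)=\int_Qfg$ for all $f\in W^{1,2}(Q)$. Taking $f=\gamma^\sharp/p$ shows that $-w\Delta\tilde H$ is the reflected extension of
$$g/p-H+w\nabla\log p\cdot\nabla H ,$$
which is bounded in $L_{3/2}(Q)$. By the Calderón-Zygmund inequality [Gilbarg and Trudinger (2001), Chapter 9], the second derivatives of the periodic function $\tilde H$ are bounded in $L_{3/2}$ over a period. Define
$$H_x=\varphi_\rho*\tilde H,\qquad\lambda_y=\int_{|z-y|\le3\rho}|\partial^2\tilde H(z)|\,dz .$$
The stated bounds on $H_x$ and $\sum\lambda_y$ follow. The standard estimates for mollifiers also give
$$\sup_{Q_\rho(y)}|\partial^3H_x|\le C\rho^{-3}\lambda_y,\qquad\int_{Q_\rho(y)}|\nabla(H-H_x)|\le C\rho\lambda_y,\qquad\|H-H_x\|_2\le C\rho .$$

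*The expansion.* We have $u_\rho(x)=a(u,F+H)$. By (A.1),
$$u(x)-P_n[\xi\cdot J\psi_x]=(u-u_\rho)(x)+a(u,H-H_x)-\ell(F)-\ell(H_x)-(P_n-P)[Ju\cdot J\psi_x].$$
By (A.7) and (A.10),
$$|(u-u_\rho)(x)|\le C\rho^3\Theta(x),$$
$$|a(u,H-H_x)|\le C\rho^3\Big(\Theta(x)+\sum_y\lambda_y\Theta(y)\Big),$$
$$|\ell(F)|\le C\sum_{\rho\le\tau\le1/4}\tau^{-3}\mu(Q_{2\tau}(x))\le C\rho^3\Theta(x),$$
$$|\ell(H_x)|\le C\sum_y\rho^{-3}\lambda_y\,\mu(Q_\rho(y))\le C\rho^3\sum_y\lambda_y\Theta(y).$$

For the last term of the expansion, the proof of Theorem 1 shows that $\|Ju\|_\infty\le CR_n^2\le n^{-1/4}$ outside an event of probability $O(n^{-2})$. Apply Lemma 3 to the class
$$\{Jv\cdot J\psi_x:\ v\in\mathcal V,\ \|Jv\|_\infty\le n^{-1/4}\},$$
with $T=|J\psi_x|$, $S=C\sqrt{\log n}$, $B=Cn^{1/6}$, $\delta=n^{-1/4}$ and $y=2\log n$. The resulting bound is $O(n^{-7/12})$. □

Let $M_x=\xi\cdot J\psi_x$, which has mean zero. By (A.6) and Assumption 2,
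$$E|M_x|^k\le k!\,C^k\rho^{2-k}\log n,\qquad k\ge2 .\tag{A.11}$$
Suppose $x$ stays in a compact subset of $(0,1)^2$. The reflected copies of $\Gamma_{x,\rho}$ then have bounded gradients on $Q$. Hence $M_x$ differs from
$$\frac{\eta\cdot(x-X)}{2\pi p(x)|x-X|^2}\,1\{|x-X|>\rho\}\tag{A.12}$$
by a centered variable with bounded variance. Integrate in polar coordinates and use the continuity of $p\Sigma$. Uniformly in such $x$,
$$EM_x^2=\Big(\frac{\sigma^2(x)}{2\pi p(x)}+o(1)\Big)\log\frac1\rho .\tag{A.13}$$

**Proof of Theorem 2:** Take $\rho\in[n^{-1/6},2n^{-1/6})$. By Lemma 4, uniformly in $y$,
$$E\big[\Theta(y)1\{\Theta(y)<\infty\}\big]\le1+C\sum_{i\ge1}2^{6i}\exp(-c\,2^{6(i-1)})\le C .$$
Lemma 7 and Markov's inequality give
$$u(x)=P_nM_x+O_P(n^{-1/2}).$$
Replacing $M_x$ by (A.12), and $\rho$ by $n^{-1/6}$, costs another $O_P(n^{-1/2})$. Since $m/n\to\infty$, Lemma 6 gives $\|\hat h_n-f^*\|_\infty=o(\sqrt{\log n/n})$. This proves the representation.

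By (A.13), $EM_x^2/\log n\to V(x)$. For fixed $x\ne x'$, the form (A.12) gives $EM_xM_{x'}=O(\sqrt{\log n})$. By (A.11),
$$\frac{nE|M_x|^3}{(n\log n)^{3/2}}\longrightarrow0 .$$
Lyapunov's theorem and the Cramér-Wold device complete the proof. □

**Proof of Theorem 3:** Take $\rho=R_n$, which is of order $(\log n/n)^{1/6}$. Outside an event of probability $O(n^{-3/2})$, we have $\Theta=1$ throughout $\Lambda$, and Lemma 7 holds at every $x\in\Lambda$. Then
$$\max_{x\in\Lambda}|u(x)-P_nM_x|\le C\sqrt{\log n/n}.$$
The oscillation of $u$ on each $Q_\rho(x)$ is at most $C\rho^3$, which has the same order. By Lemma 6, the same bound holds for $\|\hat h_n-f^*\|_\infty$. It remains to bound $P_nM_x$ on the $O(n^{1/3})$ points of $\Lambda$.

Let $b>0$ be fixed and suppose $EM_x^2\le b\log n$. By (A.11) and Bernstein's inequality,
$$\Pr\Big[|P_nM_x|>\sqrt{\frac{2by\log n}n}+\frac{C_b\,y}{\rho n}\Big]\le2e^{-y}.$$
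Take $b=C$ and $y=3\log n$. The Borel-Cantelli lemma gives the first claim.

For grid points within $2\rho$ of $K$, (A.13) allows $b=\max_KV+\delta'$ for any $\delta'>0$. Take $y=(\frac13+\delta')\log n$. The second claim follows because $\frac23\max_KV=\beta_K^2$. □

**Proof of Theorem 4:** (a) Let $\zeta$ be smooth and compactly supported, with $\partial^\alpha\zeta(0)\ne0$. Consider $h_0$ together with the functions
$$h_0+\delta R^3\zeta((\cdot-x_i)/R),$$
for a number of order $R^{-2}$ of points $x_i\in K$, chosen so that the bumps have disjoint supports. For small $\delta$ these functions lie in $\mathcal H$. Their derivatives $\partial^\alpha$ are separated by $c\delta R^{3-k}$ in the supremum norm on $K$. Their Kullback-Leibler divergences from $h_0$ are at most $C\delta^2nR^{2s+2}$.

Take $R=(\log n/n)^{1/(2s+2)}$ and apply Fano's method [Tsybakov (2009), Theorem 2.5]. For the pointwise bound, use one bump at $x$ with $R=n^{-1/(2s+2)}$ and the two-point method [Tsybakov (2009), Theorem 2.2].

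(b) Take a dyadic $\rho\asymp n^{-1/6}$ and consider
$$h_0+t\,\Gamma_{x,\rho}/\sqrt{n\log n},\qquad|t|\le t_0 .$$
By (A.6), these functions lie in $\mathcal H$ for large $n$. The Fisher information for $t$ tends to $I=p(x)/(12\pi\sigma^2)$, and $\Gamma_{x,\rho}(x)/\log n\to1/(12\pi)$. The van Trees inequality [Gill and Levit (1995)] bounds the limit inferior below by $(12\pi)^{-2}/(I+\pi^2/t_0^2)$. Let $t_0\to\infty$.

(c) Fix a small $\delta>0$. Choose a square $K_1\subset K$, of side at most $\delta$, on which $p\le p_*=\min_Kp+\delta$. On the concentric square of half the side, place an $N\times N$ grid with $N=\lfloor n^{1/6-\delta}\rfloor$. For a vector $\vartheta$ indexed by the nodes and vanishing at the boundary nodes, let $\mathcal D(\vartheta)$ be the sum of its squared increments over horizontal and vertical edges. Let $\Delta(\vartheta)\le\mathcal D(\vartheta)^{1/2}$ be the largest absolute increment.

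Interpolate $\vartheta$ linearly on the usual right triangles and extend by zero. The interpolant has Dirichlet integral $\mathcal D(\vartheta)$. Convolve it with $\varphi_\rho$, where $\rho$ is the mesh, and call the result $f_\vartheta$. This function is supported in $K_1$ and satisfies
$$\|\nabla f_\vartheta\|_2^2\le\mathcal D(\vartheta),\qquad\|f_\vartheta\|_2^2\le C\delta^2\mathcal D(\vartheta),$$
$$\|\partial^kf_\vartheta\|_\infty\le C_\delta N^{\max(k,1)}\Delta(\vartheta)\qquad(0\le k\le3).$$
Also $|f_\vartheta(z)-\vartheta_z|\le C\Delta(\vartheta)$ at each node $z$.

Give $\vartheta$ the prior with density proportional to $\exp(-\delta n\mathcal D(\vartheta)/2)$, and put $h=h_0+f_\vartheta$. Each increment has variance at most $1/(\delta n)$, so $\Delta(\vartheta)=O_P(\sqrt{\log n/n})$. Hence $h\in\mathcal H$ with prior probability tending to 1.

The posterior is Gaussian. Its precision is the quadratic form
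$$\delta n\mathcal D(\vartheta)+\sum_i\big\{f_\vartheta(X_i)^2/\sigma_0^2+|\nabla f_\vartheta(X_i)|^2/\sigma^2\big\}.$$
Partition $K_1$ into equal cells with side of order $n^{-1/3}$. With probability tending to 1, each cell contains at most $(1+\delta)np_*$ design points per unit area. On each cell, $f_\vartheta$ and $\nabla f_\vartheta$ oscillate by at most
$$C_\delta N^2n^{-1/3}\mathcal D(\vartheta)^{1/2}=o(1)\,\mathcal D(\vartheta)^{1/2}.$$
On this event, for large $n$, the precision is therefore at most $\lambda\mathcal D$, where $\lambda=(1+C\delta)np_*/\sigma^2$.

Let $\vartheta'$ have density proportional to $\exp(-\mathcal D/2)$. By Anderson's (1955) inequality, a centered Gaussian measure of a symmetric convex set does not increase when the set is translated or the covariance is enlarged. Apply this to the values at the nodes. On the event above, for any estimator $T$ and any $t>0$,
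$$\Pr\Big[\sup_K|T-h|\le t\ \Big|\ \text{data}\Big]\le\Pr\Big[\max_z|f_{\vartheta'}(z)|\le t\sqrt\lambda\Big].$$

The vector $\vartheta'$ is the discrete Gaussian free field with zero boundary values. In this normalization, Theorem 2 of Bolthausen, Deuschel and Giacomin (2001) states that $\max_z\vartheta'_z/\log N\to\sqrt{2/\pi}$ in probability. Since $\Delta(\vartheta')=O_P(\sqrt{\log N})$, the right side tends to zero at $t=\beta\log n/\sqrt n$ whenever
$$\beta<\Big(\frac16-\delta\Big)\sigma\sqrt{\frac{2}{\pi(1+C\delta)p_*}} .$$
This threshold tends to $\beta_K$ as $\delta\to0$, which proves (c). □
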